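\documentclass{amsart}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title[Near-Optimal Regret for Every Undirected Feedback Graph]{Near-Optimal Regret for Every Undirected Feedback Graph and Every Horizon via Sparse Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For bandit with graph feedback on a given graph with $N$ arms, the best general upper and lower bounds on the mini-max regret differ by a power of $\log N$. We reduce this gap to $O(\log\log\Delta)$, where $\Delta$ is the maximum degree, for every undirected graph and every horizon $T$. The upper bound is attained by one explicit algorithm. When all arms have self-loops and $T\ge N^3$, the regret is $\sqrt{T\max_d \alpha_d\log(ed)/d}$ up to this factor, where $\alpha_d$ is the size of the largest induced subgraph of maximum degree less than $d$. The algorithm combines a multi-scale potential function with a rule that lowers the learning rate of an arm when its neighbors are poorly observed. On several families our bounds match up to constants. In particular, almost every undirected graph with self-loops has regret $\Theta(\sqrt{T\log N})$, the same as full feedback.
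\end{abstract}

\maketitle

\section{Introduction}

In \emph{multi-armed bandit} (MAB) and in \emph{learning with expert advice}, a player picks one of $N$ arms in each of $T$ rounds and competes with the best fixed arm against adversarial losses. The first game reveals only the loss of the chosen arm, and its mini-max regret is $\Theta(\sqrt{NT})$~\cite{ACBFS02,AB09}. The second reveals all losses, and its mini-max regret is $\Theta(\sqrt{T\log N})$~\cite{FS97}. \emph{Bandit with graph feedback}~\cite{MS11} contains both. The arms are the vertices of a known graph $G$, and pulling an arm reveals the losses of its neighbors.

Consider the basic case of an undirected graph with all self-loops and independence number $\alpha$. For large $T$, the mini-max regret $R_G^*(T)$ is $\Omega(\sqrt{\alpha T})$~\cite{MS11} and $O(\sqrt{\alpha T\log(eN/\alpha)})$~\cite{EECC23}. Each bound is attained by some graphs~\cite{CHZ23}, so $\alpha$ and $N$ do not determine the regret. For shorter horizons the regret can be far below $\sqrt{\alpha T}$, and it is known only up to a polylogarithmic factor in $N$~\cite{KC23}. He and Zhang~\cite{HZ22} asked how the structure of the graph controls the regret, and removed logarithmic factors on graphs that admit a good partition. We study the following form of their question.

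\begin{quote}
\emph{Given one graph and one horizon, which combinatorial quantity is the mini-max regret?}
\end{quote}

Existing bounds do not answer this even for a typical graph. On a uniformly random graph with self-loops they leave the regret between $\sqrt{T\log N}$ and $\sqrt T\log N$. Partitions into cliques do not help there, because all cliques have logarithmic size.

We answer the question for all undirected graphs, up to the factor
\[
J=\log\big(e\log(e\Delta)\big),
\]
where $\Delta\le N$ is the maximum degree. The answer is simplest for graphs with self-loops. For an integer $d\ge1$, let $\alpha_d$ be the largest size of a set $S$ in which every vertex has fewer than $d$ other neighbors in $S$. This is the \emph{$d$-independence number}~\cite{FJ85}, and $\alpha_1=\alpha$. Put
\[
\sigma(G)=\max_{d\ge1}\ \alpha_d\cdot\frac{\log(ed)}{d}.
\]
Throughout the paper, $c$ and $C$ are positive universal constants.

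\begin{theorem}\label{thm:loops}
For every undirected graph $G$ with all self-loops and every $T\ge N^3$,
\[
c\sqrt{\sigma(G)\,T}\ \le\ R_G^*(T)\ \le\ CJ\sqrt{\sigma(G)\,T}.
\]
\end{theorem}

When the horizon is short or self-loops are missing, it can pay to pull a bad arm for its information. We then replace sparse sets by fractional packings with two capacities, one for arms inside the packing and one for arms outside it. The resulting parameter $\rho(G,T)$ is defined in~\eqref{eq:rho}. Our main result covers strongly and weakly observable graphs, as well as all transitions between the rates $T$, $T^{2/3}$ and $T^{1/2}$.

\begin{theorem}\label{thm:main}
For every observable undirected graph $G$ and every $T\ge1$,
\[
c\,\rho(G,T)\ \le\ R_G^*(T)\ \le\ CJ\,\rho(G,T).
\]
The upper bound is attained by an algorithm that takes only $G$ and $T$ as input and obtains each sampling distribution by solving two convex programs in $N$ variables.
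\end{theorem}

The algorithm needs neither a partition of the graph nor the value of $\rho$. On graphs of bounded degree, Theorem~\ref{thm:main} is tight up to constants at every horizon.

The factor $J$ has a single source. Our lower bound is a maximum over about $J$ scales, and our upper bound is the sum over the same scales. The two match when a few scales dominate, as they do for random graphs.

\begin{theorem}\label{thm:random}
Let $1/N\le q\le1/2$, and let $G$ be the Erd\H{o}s--R\'enyi graph $G(N,q)$ with all self-loops added. With probability $1-o(1)$ as $N\to\infty$, for all $T\ge N^3$,
\[
R_G^*(T)=\Theta\Big(\sqrt{T\log(eNq)/q}\Big).
\]
\end{theorem}

The independence number of this graph is $\Theta(\log(eNq)/q)$~\cite{GM75,Fri90}, so the regret is $\Theta(\sqrt{\alpha T})$ with no extra logarithm. For $q=1/2$ it has the order of the full feedback regret. In Section~\ref{sec:app} we also determine exactly which families need the factor $\log(eN/\alpha)$.

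The upper bound rests on the following idea. An arm with probability $p(v)$ that is observed with probability $Q(v)$ contributes $p(v)/Q(v)$ to the variance. Contributions smaller than $1/d$ form a sparse packing, so they sum to $O(\alpha_d/d)$, which may be much less than $\alpha$. This suggests giving larger learning rates to arms of smaller probability. The obstacle is that an arm of small probability can make a large contribution, if the adversary has penalized all its neighbors. When this happens, we lower the learning rates of its whole neighborhood. This is cheap because the neighborhood has little probability. It also forces the arms that are hard to observe \emph{at different times} to be sparsely connected, which bounds their total contribution over the game.

\bigskip
\paragraph{\bf Related Works}
Feedback graphs were introduced in~\cite{MS11}, studied further in~\cite{ACGMMS17}, and classified by observability in~\cite{ACDK15}. Chen, Huang, Li and Zhang~\cite{CHLZ21} introduced fractional domination and packing for weakly observable graphs, and our packings extend theirs. He and Zhang~\cite{HZ22} mixed potential functions along a partition and adapted the exploration to the current distribution. Chen, He and Zhang~\cite{CHZ23} settled disjoint unions of cliques. Our lower bound follows their idea of comparing a null instance with planted ones, but it does not require disjoint groups. Eldowa, Esposito, Cesari and Cesa-Bianchi~\cite{EECC23} obtained their bound by tuning the Tsallis entropy. Koc\'ak and Carpentier~\cite{KC23} treated all horizons, for directed graphs with self-loops, by separating exploration from inside and from outside a set of good arms. Our two capacities are a dual form of that distinction. Recent work on small-loss bounds~\cite{ZZLM26} and switching costs~\cite{CCCEFK26} concerns different objectives.

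We also borrow three algorithmic ideas: choosing the exploration by optimization~\cite{LS20}, balancing the growth of the penalty against the stability term (see~\cite{TI24}), and shifting the loss estimates for loop-less arms~\cite{ACDK15,ZL19}.

\section{Preliminaries}

Logarithms are natural and $\log^+s=\max\{0,\log s\}$. For $x\in\mathbb R_{\ge0}^V$ and $S\subseteq V$, we write $x(S)=\sum_{v\in S}x(v)$ and $|x|=x(V)$. The indicator vector of $S$ is $\one_S$, and $\one=\one_V$.

\subsection{Graphs}
Let $G=(V,E)$ be undirected, with self-loops allowed and $N=|V|\ge2$. The neighborhood $\Gamma(v)$ contains $v$ exactly when $v$ has a self-loop. Put
\[
\Delta=\max_v|\Gamma(v)|,\qquad L=\log(e\Delta),\qquad J=\log(eL).
\]
A set is \emph{independent} if no two distinct vertices in it are adjacent. We assume that $G$ is \emph{observable}, that is, no $\Gamma(v)$ is empty. Otherwise the regret is linear in $T$~\cite{ACDK15}. A vertex $v$ is \emph{strongly observable} if it has a self-loop or $\Gamma(v)=V\setminus\{v\}$, and \emph{weakly observable} otherwise. Since $G$ is undirected,
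\begin{equation}\label{eq:sym}
\sum_v x(v)\,y(\Gamma(v))=\sum_v y(v)\,x(\Gamma(v)).
\end{equation}
We write $\mathcal E(x)=\sum_vx(v)\,x(\Gamma(v))$.

\subsection{Bandit with Graph Feedback}
The adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^V$. In round $t$, the player draws an arm $A_t$, pays $\ell_t(A_t)$, and observes $\ell_t(v)$ for $v\in\Gamma(A_t)$. The regret against an arm $a$ is $\E\sum_t(\ell_t(A_t)-\ell_t(a))$. The mini-max regret $R_G^*(T)$ is the infimum over algorithms of the supremum of this quantity over arms and loss sequences. We use two standard bounds (see~\cite{ACDK15}), whose short proof is recalled in Appendix~\ref{app:basic}.

\begin{proposition}\label{prop:two}
For every $T\ge1$ we have $R_G^*(T)\ge c\sqrt T$. If $G$ has a weakly observable vertex, then $R_G^*(T)\ge cT^{2/3}$.
\end{proposition}

\section{Multi-scale Regret Bound}

In this section we define the packing numbers, describe the algorithm, and bound its regret by a sum over scales.

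\subsection{Packing Numbers}
Let $\eps\in(0,1]$. A vector $x\in\mathbb R_{\ge0}^V$ is an \emph{$\eps$-packing} if
\[
x(\Gamma(a))\le1\ \text{ whenever }x(a)>0,\qquad\text{and}\qquad x(\Gamma(a))\le1/\eps\ \text{ for all }a\in V.
\]
One may think of the support as the arms within $\eps$ of the best. Any other arm costs up to $1/\eps$ times more to pull, so it is allowed to see $1/\eps$ times more.

Let $b_v=1$ if $v$ is strongly observable and $b_v=1/\eps$ otherwise. For real $d\ge1$, define
\[
\nu_\eps(d)=\max\big\{|x| : x\text{ is an $\eps$-packing and }x(v)\le b_v/d\text{ for all }v\big\}.
\]
The parameter in Theorem~\ref{thm:main} is
\begin{equation}\label{eq:rho}
\rho(G,T)=\sup_{0<\eps\le1,\ d\ge1}\ \min\Big\{\eps T,\ \sqrt{T\,\nu_\eps(d)\,H(d)}\Big\},\qquad H(d)=1+\log^+\frac d{L^2}.
\end{equation}
The following elementary facts are proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
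For every $\eps\in(0,1]$ and $d\ge1$:
\begin{enumerate}
\item $\nu_\eps(1)\ge\max_vb_v$, and $\nu_\eps(d)\ge1$ if $d\le N$;
\item $\nu_\eps(d)\le3\Delta^2\nu_\eps(1)/d$;
\item if all vertices have self-loops and $d$ is an integer, then $\nu_\eps(d)\le4\alpha_d/d$.
\end{enumerate}
\end{lemma}

A vector that is sparse only on average still contains a large packing.

\begin{lemma}\label{lem:prune}
Let $\theta>0$ and $d\ge1$. Suppose $w\ge0$ satisfies $\mathcal E(w)\le\theta|w|$, and that $w(\Gamma(v))\le\theta/\eps$ and $w(v)\le\theta b_v/d$ for all $v$. Then $|w|\le4\theta\,\nu_\eps(d)$.
\end{lemma}
\begin{proof}
By Markov's inequality, the set $S=\{v:w(\Gamma(v))\le2\theta\}$ has $w(S)\ge|w|/2$. The restriction of $w/(2\theta)$ to $S$ is feasible for $\nu_\eps(d)$.
\end{proof}

When $d=1$, the condition on $w(v)$ only needs to be checked at strongly observable vertices. At a weakly observable vertex it follows from the condition on $w(\Gamma(a))$ at any neighbor $a$.

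\subsection{The Algorithm}\label{sec:algo}
The scales are $d_k=2^{2^k-1}$ for $k\ge0$, so $d_0=1$. The parameters are a rate $\lambda\in(0,1]$ and positive numbers $n_0,n_1,\dots$ with
\begin{equation}\label{eq:A1}
\sum_{k\ge0}\sqrt{2^kn_k}\le\lambda\sqrt T.
\end{equation}
In the rest of this section, $b_v$ is defined with $\eps=\lambda$.

Let $K$ be the least index with $d_K\ge NT$, and put $\beta_k=\sqrt{Tn_k/2^k}$. Define
\[
\tau(u)=\frac{\beta_0}{\sqrt u}\,\one\big[u\ge\tfrac12\big]+\sum_{k<K}\beta_k\,\one\big[\tfrac12d_{k+1}^{-3}\le u\le1\big],
\qquad
\psi_v(s)=-\int_0^s\!\int_{n_0r/b_v}^\infty\frac{\tau(u)}u\,du\,dr .
\]
Then $\psi_v$ is convex and continuously differentiable, with $\psi_v''(s)=\tau(n_0s/b_v)/s$ almost everywhere. It behaves like the Tsallis entropy for large $s$. For small $s$ it behaves like the negative entropy, with a learning rate that depends on the scale of $s$. Since $\int_0^\infty\tau(u)\,du/u\le8\sum_k2^k\beta_k\le8\lambda T$, we have
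\begin{equation}\label{eq:psi}
-8\lambda Ts\le\psi_v(s)\le0 .
\end{equation}

Each arm has a multiplier, initially $m_1(v)=1$. In round $t$, the player does the following.
\begin{itemize}
\item Optimizing: let $p_t$ be the probability vector minimizing
\[
F_t(p)=\sum_{s<t}\inner{\hat\ell_s}{p}+\frac{14}\lambda\sum_vp(v)\log p(v)+\sum_vm_t(v)\,\psi_v(p(v)).
\]
Call $v$ \emph{dominant} if it is strongly observable, has no self-loop, and has $p_t(v)>1/2$. Let $\tilde p_t$ be $p_t$ with the dominant coordinate, if there is one, set to zero.
\item Sampling: for $z\ge0$ with $|z|=\lambda$, put $Q^z(v)=(p_t+z+\frac\lambda N\one)(\Gamma(v))$. Let $z_t$ minimize
\begin{equation}\label{eq:explore}
\sum_v\tilde p_t(v)\Big(\frac1{n_0Q^z(v)}-\log Q^z(v)\Big),
\end{equation}
and put $Q_t=Q^{z_t}$. Draw $A_t$ from $(p_t+z_t+\frac\lambda N\one)/(1+2\lambda)$.
\item Observing: set $\hat\ell_t(v)=(1+2\lambda)\,\ell_t(v)\,\one[v\in\Gamma(A_t)]/Q_t(v)$.
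\item Updating: set
\[
x_t(v)=\frac{\tilde p_t(v)}{Q_t(v)},\qquad
y_t(v)=x_t(v)\,\frac{n_0+1/Q_t(v)}{n_0+|x_t|},\qquad
m_{t+1}(v)=m_t(v)+\frac{y_t(\Gamma(v))}T .
\]
\end{itemize}
Given the past, $\hat\ell_t(v)$ has mean $\ell_t(v)$ and second moment at most $3/Q_t(v)$. Note also that $x_t(v)\le1$ for every strongly observable $v$. Indeed, $Q_t(v)\ge p_t(v)$ if $v$ has a self-loop, and $Q_t(v)\ge1-p_t(v)$ otherwise.

\subsection{Multi-scale Regret Theorem}

\begin{theorem}\label{thm:upper}
Suppose that~\eqref{eq:A1} holds and that
\begin{equation}\label{eq:A2}
n_k\ge\max\{\nu_\lambda(d_k),\ n_0/d_k\}\quad\text{for all }k\ge0 .
\end{equation}
Then the algorithm has regret at most $C\lambda T$ on every loss sequence.
\end{theorem}

The proof uses three lemmas. The first describes a single round.

\begin{lemma}\label{lem:explore}
In every round:
\begin{enumerate}
\item $y_t(\Gamma(a))\le1/\lambda$ for all $a$, and $\sum_ap_t(a)\,y_t(\Gamma(a))\le1$;
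\item the restriction $w$ of $x_t$ to any set of vertices satisfies $\mathcal E(w)\le|w|$;
\item if $n_0\ge\nu_\lambda(1)$, then $|x_t|\le16n_0$ and $x_t(v)\le17\min\{1,n_0Q_t(v)\}\,y_t(v)$ for all $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit the index $t$.

(1) The definition of $y$ gives $\sum_vy(v)Q(v)\le1$. The partial derivative of~\eqref{eq:explore} in $z(a)$ is $-(1+|x|/n_0)\,y(\Gamma(a))$. Moving $z$ towards $\lambda\one_{\{a\}}$ cannot decrease the objective, so
\[
\lambda\,y(\Gamma(a))\le\sum_{a'}z(a')\,y(\Gamma(a')).
\]
By~\eqref{eq:sym}, both this sum and $\sum_ap(a)\,y(\Gamma(a))$ are at most $\sum_vy(v)Q(v)$.

(2) Let $U$ be the set. Using $\frac1{Q(v)Q(v')}\le\frac1{2Q(v)^2}+\frac1{2Q(v')^2}$ and symmetry, we get
\[
\mathcal E(w)\le\sum_{v\in U}\frac{\tilde p(v)}{Q(v)^2}\,p(\Gamma(v))\le|w| .
\]

(3) Let $w$ be the restriction of $x$ to $\{v:1/Q(v)\ge|x|/2\}$. The other vertices contribute at most $|x|/2$ to $|x|$, so $|w|\ge|x|/2$. Also $w\le2y$, so $w(\Gamma(a))\le2/\lambda$ for all $a$. Lemma~\ref{lem:prune} with $\theta=2$ and $d=1$ gives $|w|\le8n_0$. Hence $|x|\le16n_0$ and $x(v)\le17n_0\,y(v)/(n_0+1/Q(v))$.
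\end{proof}

Put $u_t(v)=n_0p_t(v)/b_v$. The next lemma is the main step. It bounds the variance of the arms of small probability over the whole game, although the corresponding bound may fail in a single round.

\begin{lemma}\label{lem:key}
Assume~\eqref{eq:A1} and $n_0\ge\nu_\lambda(1)$. For every $d\ge1$, on every run of at most $T$ rounds,
\[
\sum_t\ \sum_{v:\,u_t(v)\le d^{-3}}\frac{x_t(v)}{m_t(v)}\ \le\ T\Big(68\,\nu_\lambda(d)+\frac{220\,n_0}d\Big).
\]
\end{lemma}
\begin{proof}
We cover the pairs $(t,v)$ in the sum by three classes.

\emph{Pairs with $n_0Q_t(v)\ge d^{-2}$.} Here $x_t(v)\le b_v/d$. By Lemma~\ref{lem:explore}, the restriction of $x_t$ to these vertices satisfies the hypotheses of Lemma~\ref{lem:prune} with $\theta=17$. Since $m_t\ge1$, they contribute at most $68\nu_\lambda(d)$ per round.

\emph{Pairs with $m_t(v)>d$.} They contribute at most $|x_t|/d\le16n_0/d$ per round.

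\emph{The set $\mathcal B$ of all remaining pairs.} We merge the rounds into one vector
\[
w(v)=\frac1T\sum_{t:\,(t,v)\in\mathcal B}y_t(v).
\]
By Lemma~\ref{lem:explore}(1), $w(\Gamma(a))\le1/\lambda$ for all $a$. Since $n_0\ge1$, condition~\eqref{eq:A1} gives $\lambda T\ge1$. So for $(t,v)\in\mathcal B$,
\begin{equation}\label{eq:past}
\frac1T\sum_{s\le t}y_s(\Gamma(v))\le m_t(v)-1+\frac1{\lambda T}\le d .
\end{equation}
The quantity $\mathcal E(w)$ is the sum of $y_t(v)y_s(v')/T^2$ over $(t,v),(s,v')\in\mathcal B$ with $v'\in\Gamma(v)$. Because $G$ is undirected, it is at most twice the part with $s\le t$. Thus~\eqref{eq:past} gives $\mathcal E(w)\le2d|w|$.

If $v$ has a self-loop, then~\eqref{eq:past} at the last $t$ with $(t,v)\in\mathcal B$ gives $w(v)\le d$. If $v$ is strongly observable and loop-less, then in each round either $y_t(v)=0$ or $Q_t(v)\ge1/2$. In both cases $y_t(v)\le3$, so $w(v)\le3$. Lemma~\ref{lem:prune} with $\theta=3d$ and scale $1$ now gives $|w|\le12dn_0$.

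Finally, $x_t(v)\le17y_t(v)/d^2$ on $\mathcal B$ by Lemma~\ref{lem:explore}(3). So $\mathcal B$ contributes at most $17T|w|/d^2\le204\,Tn_0/d$.
\end{proof}

Let $\underline\tau(u)$ be the infimum of $\tau$ on $[u/2,u]$, and define
\[
S_t=\sum_{v\text{ not dominant}}\min\Big\{p_t(v),\ \frac{x_t(v)}{m_t(v)\,\underline\tau(u_t(v))}\Big\},
\]
where a fraction with zero denominator is $+\infty$. The player knows $S_t$ before drawing $A_t$. The third lemma shows that the growth of the multipliers costs only $O(\lambda)$ per round. It is proved in Appendix~\ref{app:ftrl}.

\begin{lemma}\label{lem:ftrl}
Assume~\eqref{eq:A1}. Run the algorithm for at most $T$ rounds, possibly stopping before a round on the basis of the past. Against every arm, the regret over the rounds played is at most
\[
28\lambda T+\frac{14\log N}\lambda+6\,\E\sum_tS_t .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
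We split the terms of $\sum_tS_t$ according to $u=u_t(v)$.
\begin{itemize}
\item If $u>1$, then $\underline\tau(u)\ge\beta_0/\sqrt u$, and $x_t(v)\le17b_v$ by Lemma~\ref{lem:explore}. The term is at most $17b_vu/\beta_0=17n_0p_t(v)/\beta_0$. These terms sum to at most $17\sqrt{Tn_0}$.
\item If $d_{k+1}^{-3}<u\le d_k^{-3}$ with $k<K$, then $\underline\tau(u)\ge\beta_k$. By Lemma~\ref{lem:key} and~\eqref{eq:A2}, these terms sum to at most $288\,Tn_k/\beta_k=288\sqrt{T2^kn_k}$.
\item If $u\le d_K^{-3}$, then $p_t(v)\le1/(NT)$ because $b_v\le n_0$. These terms sum to at most $1\le\lambda T$.
\end{itemize}
Therefore, on every run,
\begin{equation}\label{eq:S}
\sum_tS_t\le306\,\lambda T .
\end{equation}
For the largest $k$ with $d_k\le N$ we have $n_k\ge1$ and $2^{k+1}\ge\log N$. So~\eqref{eq:A1} gives $\log N\le2\lambda^2T$, and Lemma~\ref{lem:ftrl} completes the proof.
\end{proof}

\section{Realization and Lower Bounds}

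We now choose the parameters in Theorem~\ref{thm:upper} and compare the result with a lower bound. The lower bound is stated for a single packing and is proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:lower}
Let $x$ be an $\eps$-packing with non-empty support $S$. Let $b=1$, or let $b=1/\eps$ provided that $S$ is an independent set of weakly observable vertices. Suppose that $\|x\|_\infty\le b/d$ and that $|\Gamma(v)|\le D$ for all $v\in S$, where $d,D\ge1$. Then for every $T\ge1$,
\[
R_G^*(T)\ge c\min\big\{\eps T,\ \sqrt{T|x|h}\big\},\qquad\text{where }h=1+\log^+\frac d{\log(eD)} .
\]
If $b=1$ and $\eps\le1/N$, it suffices that $|\Gamma(v)\cap S|\le D$ for all $v\in S$.
\end{lemma}

The idea is to hide an arm with advantage $\delta$ in $S$. After about $h/\delta^2$ observations of every arm, the likelihood ratios are still small enough that $x$, reweighted by them, remains essentially a packing. Hence an adaptive player cannot observe the promising arms much faster than the others.

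\subsection{Realization for General Graphs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Put $g_k=1/H(d_k)$ if $d_k\le9\Delta^4$, and $g_k=d_k^{-1/2}$ otherwise. Then
\[
\sum_k\sqrt{2^kg_k}\le C_1J
\]
for a universal $C_1\ge1$. Indeed, the terms with $d_k\le L^4$ are bounded by a geometric series with sum $O(\sqrt J)$. There are $O(J)$ terms with $L^4<d_k\le9\Delta^4$, and each has $H(d_k)\ge2^k/3$. The remaining terms sum to $O(1)$.

Given $\lambda\in(0,1]$, set $n_k=g_k\lambda^2T/(C_1J)^2$, so that~\eqref{eq:A1} holds. Suppose that $\lambda T>C_1J\rho$. Then $\lambda T>\rho$, and~\eqref{eq:rho} forces $T\nu_\lambda(d)H(d)\le\rho^2$ for all $d$. This gives $\nu_\lambda(d_k)\le n_k$ when $d_k\le9\Delta^4$. For larger $d_k$, Lemma~\ref{lem:basic}(2) gives $\nu_\lambda(d_k)\le n_0d_k^{-1/2}=n_k$. Since $g_0=1$ and $g_k\ge1/d_k$, condition~\eqref{eq:A2} holds.

To avoid computing $\rho$, start with $\lambda=\sqrt{(\log N)/T}$. Whenever the next round would violate~\eqref{eq:S}, double $\lambda$ and restart before playing that round, keeping the parameter $T$. Once $\lambda>1$, play arbitrarily. Each run has regret $O(\min\{\lambda,1\}T)$, by Lemma~\ref{lem:ftrl} if $\lambda\le1$ and trivially otherwise. A run with $\lambda T>C_1J\rho$ is never abandoned. So the total regret is
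\[
O\big(J\rho+\min\{T,\sqrt{T\log N}\}\big).
\]
Taking $\eps=1$ and $d=N$ in~\eqref{eq:rho} shows that the second term is $O(\rho)$.

\smallskip
\emph{Lower bound.} Fix $\eps$, $d$ and a vector attaining $\nu_\eps(d)$. Split it into its strongly observable coordinates, its weakly observable coordinates larger than $1$, and its other weakly observable coordinates. Each part is an $\eps$-packing, and one of them, say $x$, has $|x|\ge\nu_\eps(d)/3$. We apply Lemma~\ref{lem:lower} with $D=\Delta$.

If $x$ is the first part, we take $b=1$. If it is the second, its support is independent by the definition of a packing, and we take $b=1/\eps$. In both cases $h\ge H(d)$.

If $x$ is the third part, then $\|x\|_\infty\le1/\max\{1,\eps d\}$. Put
\[
h_1=1+\log^+\frac{\eps d}L,\qquad h_2=1+\log^+\frac1{\eps L},
\]
so that $H(d)\le h_1+h_2$. The lemma with $b=1$ applies with $h=h_1$, which suffices if $h_1\ge h_2$.

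Otherwise $h_2>1$, so $1/\eps>L$. Select each vertex $v$ independently with probability $x(v)/4$. Keep a selected $v$ if it has no selected neighbor and every $a\in\Gamma(v)$ has at most $3/\eps$ selected neighbors other than $v$. The first requirement fails with probability at most $1/4$. By the Chernoff bound, the second fails with probability at most
\[
\Delta\exp\Big(\frac{e-1}{4\eps}-\frac3\eps\Big)\le\Delta e^{-2L}\le\frac14 .
\]
So for some outcome the kept set $I$ has $|I|\ge|x|/8$. It is independent, and $\frac14\one_I$ is an $\eps$-packing. Lemma~\ref{lem:lower} applies to this packing with $b=1/\eps$, scale $1/\eps$ and $h=h_2$.

In all cases $R_G^*(T)\ge c\min\{\eps T,\sqrt{T\nu_\eps(d)H(d)}\}$.
\end{proof}

\subsection{Realization for Graphs with Self-loops}

\begin{proof}[Proof of Theorem~\ref{thm:loops}]
Take $n_k=4\alpha_{d_k}/d_k$, and choose $\lambda$ to give equality in~\eqref{eq:A1}. If $\lambda\le1$, condition~\eqref{eq:A2} holds by Lemma~\ref{lem:basic}(3). If $\lambda>1$, the regret is trivially at most $\lambda T$. Thus, for every $T\ge1$,
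\begin{equation}\label{eq:sum}
R_G^*(T)\le C\sqrt T\,\sum_{k\ge0}\sqrt{2^k\alpha_{d_k}/d_k}.
\end{equation}
Each term of the sum is at most $\sqrt{2\sigma(G)}$, and $O(J)$ terms have $d_k\le\Delta^2$. For the others, $\alpha_{d_k}\le N\le\Delta\alpha\le\sqrt{d_k}\,\alpha$, so they sum to $O(\sqrt\alpha)$. Since $\alpha\le\sigma(G)$, the upper bound follows.

For the lower bound, let $d$ attain $\sigma(G)$ and let $S$ attain $\alpha_d$. Apply Lemma~\ref{lem:lower} to $x=\one_S/d$ with $\eps=1/N$, $b=1$ and $D=d$. Then $h\ge\frac12\log(ed)$, so
\[
R_G^*(T)\ge c\min\big\{T/N,\ \sqrt{\sigma(G)T}\big\}.
\]
Since $\sigma(G)\le N$ and $T\ge N^3$, the second term is the smaller one.
\end{proof}

\subsection{Remark on the Remaining Factor}\label{sec:remark}
The factor $J$ in Theorem~\ref{thm:loops} cannot be replaced by $o(\sqrt J)$. Take the disjoint union, over $0\le j\le r$, of $2^{r-j}$ cliques with self-loops of size $2^{2^j}$. Then
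\[
\frac{\alpha_d}d=\sum_j2^{r-j}\min\{1,2^{2^j}/d\}.
\]
Splitting the sum at $2^{2^j}=\sqrt d$ gives $\sigma(G)=O(2^r)$. By~\cite{CHZ23}, disjoint cliques of sizes $s_i$ have regret $\Theta\big(\sqrt{T\sum_i\log(s_i+1)}\big)$ for large $T$. Here this is $\Theta(\sqrt{r2^rT})$, and $J=\Theta(r)$.

\section{Applications}\label{sec:app}

We will use the following estimate, valid for $0<a\le N$:
\begin{equation}\label{eq:geo}
\sum_{k\ge0}\sqrt{2^k\min\{a,N/d_k\}}=O\Big(\sqrt{a\log(eN/a)}\Big).
\end{equation}
To see it, bound the terms with $d_k\le(N/a)^2$ by a geometric series. The other terms have $N/d_k\le a/\sqrt{d_k}$ and sum to $O(\sqrt a)$.

\subsection{Random Graphs}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
In this proof we do not count self-loops as edges. Put $s_0=64\log(eNq)/q$, which is $\Omega(\log N)$. By the Chernoff bound, a given set of $s\ge s_0$ vertices spans fewer than $qs^2/8$ edges with probability at most $e^{-qs^2/32}\le(eNq)^{-2s}$. There are at most $(eNq)^s$ sets of this size. So with probability $1-o(1)$, every set of $s\ge s_0$ vertices spans at least $qs^2/8$ edges.

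A set attaining $\alpha_d$ spans fewer than $d\alpha_d/2$ edges. Hence $\alpha_d\le\max\{s_0,4d/q\}$, and
\[
\alpha_d/d\le s_0/d+4\min\{1/q,N/d\}\quad\text{for all }d.
\]
Now~\eqref{eq:sum} and~\eqref{eq:geo} give $R_G^*(T)=O(\sqrt{s_0T})$.

With probability $1-o(1)$ the graph also has at most $N^2q$ edges. Then half of the vertices have at most $4Nq$ other neighbors, so $\alpha_d\ge N/2$ for $d=\lfloor4Nq\rfloor+1$. Thus $\sigma(G)=\Omega(s_0)$, and Theorem~\ref{thm:loops} gives the lower bound.
\end{proof}

\subsection{Graphs That Need the Logarithm}
Let $G$ have all self-loops and put $U=\alpha\log(eN/\alpha)$. Since $\alpha_d\le\min\{d\alpha,N\}$, the bounds~\eqref{eq:sum} and~\eqref{eq:geo} recover the bound $O(\sqrt{UT})$ of~\cite{EECC23}. We can now say when it is tight.

\begin{corollary}
We have $R_G^*(T)=O\big(\sqrt{\sigma(G)T}\,\log(2+U/\sigma(G))\big)$. Consequently, a family of undirected graphs with self-loops has regret $\Theta(\sqrt{UT})$ for $T\ge N^3$ if and only if $\sigma(G)=\Omega(U)$.
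\end{corollary}
\begin{proof}
In~\eqref{eq:sum}, the terms with $2^k\le\sigma(G)/\alpha$ sum to $O(\sqrt{\sigma(G)})$. So do the terms with $d_k>(N/\alpha)^2$. There remain $O(\log(2+U/\sigma(G)))$ terms, each at most $\sqrt{2\sigma(G)}$. This proves the bound and the ``only if'' part. The ``if'' part follows from Theorem~\ref{thm:loops}.
\end{proof}

Triangle-free graphs lie at the other extreme. A triangle-free graph with $s$ vertices and maximum degree less than $d$ has an independent set of size $\Omega(s\log(ed)/d)$~\cite{She83}. So $\sigma(G)=\Theta(\alpha)$, and the regret with self-loops is $O(J\sqrt{\alpha T})$. The recent preprint~\cite{OAI26} gives the same independence bound, and hence the same conclusion, when any fixed clique is excluded.

\subsection{Stars with Self-loops}
Versions of the star are used in~\cite{ACDK15,HZ22,KC23} to illustrate the change between the rates $T^{2/3}$ and $T^{1/2}$. For the undirected star we determine this transition up to constants.

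\begin{corollary}
Let $G$ be the star on $N$ vertices with all self-loops. For $\log(eN^3)\le T\le N^3$,
\[
R_G^*(T)=\Theta\big(T^{2/3}\log^{1/3}(eN^3/T)\big).
\]
\end{corollary}
\begin{proof}
Put $r=\log(eN^3/T)$ and $\eps=(r/T)^{1/3}\in[1/N,1]$. For the lower bound, give weight $1/(\eps N)$ to each leaf and apply Lemma~\ref{lem:lower} with $b=1$, $d=\eps N$ and $D=2$. Then $|x|\ge1/(2\eps)$ and $h=\Omega(r)$, so the regret is $\Omega(\eps T)$.

For the upper bound, let $\lambda=C'\eps$ for a large constant $C'$. We may assume $\lambda\le1$. The center sees all arms, so $n_k=\min\{1/\lambda,N/d_k\}$ satisfies~\eqref{eq:A2}. By~\eqref{eq:geo}, condition~\eqref{eq:A1} holds once $\lambda^3T\ge C\log(eN\lambda)$. This is true for large $C'$, because $\lambda^3T=C'^3r$ and $\log(eN\lambda)=O(r+\log C')$.
\end{proof}

\subsection{Hypercubes}
For the loop-less hypercube with $N=2^n$ vertices, $n\ge2$, He and Zhang~\cite{HZ22} proved the bound $O((N\log n/n)^{1/3}T^{2/3})$. Lemma~\ref{lem:lower} shows that it is optimal for $T\ge N$. Give weight $1/(\eps n)$ to each vertex of even parity, and take $b=1/\eps$, $d=D=n$ and $\eps=(N\log n/(nT))^{1/3}$.

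\section{Conclusions and Future Work}

We showed that sparse packings determine the mini-max regret of every undirected feedback graph, at every horizon, up to a doubly logarithmic factor. One algorithm attains this bound without a partition of the graph.

Two questions remain open. The first is a characterization up to a constant factor. By Section~\ref{sec:remark}, $\sigma(G)$ alone cannot give one, since different scales may add up. The second is the case of directed graphs. Lemma~\ref{lem:explore}(2) and Lemma~\ref{lem:key} use the symmetry of the edges in an essential way, and our upper bound does not cover that case.

\begin{thebibliography}{ACGMMS17}

\bibitem[AB09]{AB09} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem[ACBFS02]{ACBFS02} P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32(1), 2002.

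\bibitem[ACDK15]{ACDK15} N. Alon, N. Cesa-Bianchi, O. Dekel and T. Koren. Online learning with feedback graphs: Beyond bandits. In \emph{COLT}, 2015.

\bibitem[ACGMMS17]{ACGMMS17} N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour and O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. \emph{SIAM J. Comput.}, 46(6), 2017.

\bibitem[CCCEFK26]{CCCEFK26} N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco and T. Koren. The price of partial information with switching costs: A complete characterization for feedback graphs. arXiv:2606.03851, 2026.

\bibitem[CHLZ21]{CHLZ21} H. Chen, Z. Huang, S. Li and C. Zhang. Understanding bandits with graph feedback. In \emph{NeurIPS}, 2021.

\bibitem[CHZ23]{CHZ23} H. Chen, Y. He and C. Zhang. On interpolating experts and multi-armed bandits. arXiv:2307.07264, 2023.

\bibitem[EECC23]{EECC23} K. Eldowa, E. Esposito, T. Cesari and N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. In \emph{NeurIPS}, 2023.

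\bibitem[FJ85]{FJ85} J. F. Fink and M. S. Jacobson. On $n$-domination, $n$-dependence and forbidden subgraphs. In \emph{Graph Theory with Applications to Algorithms and Computer Science}. Wiley, 1985.

\bibitem[Fri90]{Fri90} A. M. Frieze. On the independence number of random graphs. \emph{Discrete Math.}, 81, 1990.

\bibitem[FS97]{FS97} Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 55(1), 1997.

\bibitem[GM75]{GM75} G. R. Grimmett and C. J. H. McDiarmid. On colouring random graphs. \emph{Math. Proc. Cambridge Philos. Soc.}, 77, 1975.

\bibitem[HZ22]{HZ22} Y. He and C. Zhang. Improved algorithms for bandit with graph feedback via regret decomposition. arXiv:2205.15076, 2022.

\bibitem[KC23]{KC23} T. Koc\'ak and A. Carpentier. Online learning with feedback graphs: The true shape of regret. In \emph{ICML}, 2023.

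\bibitem[LS20]{LS20} T. Lattimore and Cs. Szepesv\'ari. Exploration by optimisation in partial monitoring. In \emph{COLT}, 2020.

\bibitem[MS11]{MS11} S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. In \emph{NeurIPS}, 2011.

\bibitem[OAI26]{OAI26} OpenAI. A logarithmic independence bound for clique-free graphs. Preprint, \url{github.com/openai/math}, 2026.

\bibitem[She83]{She83} J. B. Shearer. A note on the independence number of triangle-free graphs. \emph{Discrete Math.}, 46, 1983.

\bibitem[TI24]{TI24} T. Tsuchiya and S. Ito. A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. arXiv:2405.20028, 2024.

\bibitem[ZL19]{ZL19} J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. In \emph{NeurIPS}, 2019.

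\bibitem[ZZLM26]{ZZLM26} M. Zhang, Y. Zhang, H. Luo and P. Mineiro. Near-optimal first-order regret for bandits with feedback graphs. arXiv:2610.40861, 2026.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:two} and Lemma~\ref{lem:basic}}\label{app:basic}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Fix distinct arms $u,v$ and $\delta\le1/4$. Give $u$ loss $1/2$, give $v$ independent Bernoulli losses of mean $1/2+\delta$ or $1/2-\delta$, and give all other arms loss $1$. Let $n$ be the expected number of observations of $v$ in the first instance. The KL divergence between the two histories is at most $16\delta^2n$. If $n\le1/(32\delta^2)$, their total variation distance is at most $1/2$ by Pinsker's inequality. The regrets on the two instances then sum to at least $\delta T/2$. Taking $\delta=(32T)^{-1/2}$ proves the first claim.

If $v$ is weakly observable, choose $u\ne v$ outside $\Gamma(v)$. Each observation of $v$ now incurs expected regret at least $1/2$. So the regret is at least $\min\{\delta T/4,1/(64\delta^2)\}$ on one of the instances. Take $\delta=T^{-1/3}/4$.
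\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(1) The vectors $b_v\one_{\{v\}}$ and $\one/N$ are $\eps$-packings.

(2) Let $N_s$ and $N_w$ count the strongly and weakly observable vertices. Giving weight $1/\Delta$ to each strongly observable vertex shows that $N_s\le\Delta\nu_\eps(1)$. The weakly observable vertices contain an independent set of size at least $N_w/(\Delta+1)$. Giving weight $1/(\eps\Delta)$ to each of its vertices shows that $N_w/\eps\le\Delta(\Delta+1)\nu_\eps(1)$. Hence $\nu_\eps(d)\le\sum_vb_v/d\le3\Delta^2\nu_\eps(1)/d$.

(3) Let $x$ attain $\nu_\eps(d)$, and select each $v$ independently with probability $dx(v)/2$. A selected vertex has at most $d/2$ other selected neighbors in expectation. So with probability at least $1/2$ it has fewer than $d$ of them. Keeping these vertices gives $\alpha_d\ge d|x|/4$.
\end{proof}

\section{Proof of Lemma~\ref{lem:ftrl}}\label{app:ftrl}

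\begin{proof}
The entropy term makes all coordinates of $p_t$ positive. Let $B_{t,v}$ be the Bregman divergence of $\varphi_{t,v}(s)=\frac{14}\lambda s\log s+m_t(v)\psi_v(s)$. Put $e_t(v)=8\lambda\,y_t(\Gamma(v))$. By Lemma~\ref{lem:explore}(1), $0\le e_t(v)\le8$ and $\inner{e_t}{p_t}\le8\lambda$. The optimality of $p_t$ and~\eqref{eq:psi} give, for every probability vector $p$,
\[
F_{t+1}(p)\ge F_t(p_t)+\sum_vB_{t,v}(p(v),p_t(v))+\inner{\hat\ell_t-e_t}{p}.
\]
Let $\zeta_t=\hat\ell_t(w)$ if there is a dominant arm $w$, and $\zeta_t=0$ otherwise. Put $f_t=\hat\ell_t-e_t-\zeta_t\one$. Since $\inner{\one}{p-p_t}=0$, we obtain
\begin{equation}\label{eq:step}
\min F_{t+1}-\min F_t\ge\inner{\hat\ell_t}{p_t}-8\lambda-\sum_vD_t(v),
\end{equation}
where
\[
D_t(v)=\sup_{s\ge0}\big\{f_t(v)(p_t(v)-s)-B_{t,v}(s,p_t(v))\big\}.
\]
We bound $D_t(v)$ according to the sign of $f=f_t(v)$, and write $p=p_t(v)$.

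\emph{Case $f\le0$.} A dominant arm $w$ has $Q_t(w)\ge\max\{1-p_t(w),\lambda/2\}$. So $\zeta_t\le6/\lambda$ and $|f|\le8+\zeta_t\le14/\lambda$. Keeping only the entropy part of $B_{t,v}$ and putting $r=\lambda|f|/14\le1$, we get
\[
D_t(v)\le\frac{14}\lambda\,p\,(e^r-1-r)\le\frac{\lambda pf^2}{14}.
\]
For $v=w$ we have $|f|\le8$. Also $(1-p_t(w))\zeta_t^2$ has conditional expectation at most $3$. So the terms of this case have total conditional expectation at most $\frac\lambda{14}(128+6)\le10\lambda$.

\emph{Case $f>0$.} Then $v$ is not dominant and $f\le\hat\ell_t(v)$. Clearly $D_t(v)\le pf$. Put $\beta=m_t(v)\underline\tau(u_t(v))$. We claim that $D_t(v)\le2pf^2/\beta$ when $\beta>0$.

If $f\ge\beta/2$, this follows from $D_t(v)\le pf$. Suppose $f<\beta/2$. We have $\varphi_{t,v}''\ge\beta/p$ almost everywhere on $[p/2,p]$. So the concave function of $s$ defining $D_t(v)$ has positive derivative at $p/2$ and negative derivative at $p$. Its maximum therefore lies in $[p/2,p]$, where it is at most
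\[
f(p-s)-\frac\beta{2p}(p-s)^2\le\frac{pf^2}{2\beta}.
\]
This proves the claim. By the moment bounds on $\hat\ell_t(v)$, the terms of this case have total conditional expectation at most $6S_t$.

\smallskip
Now sum~\eqref{eq:step} over the rounds played. By~\eqref{eq:psi}, $\min F_1\ge-\frac{14}\lambda\log N-8\lambda T$. Evaluating at the point mass on an arm $a$ shows that the last minimum is at most $\sum_t\hat\ell_t(a)$. The decision to play round $t$ depends only on the past, so taking expectations gives
\[
\E\sum_t\big(\inner{\ell_t}{p_t}-\ell_t(a)\big)\le26\lambda T+\frac{14\log N}\lambda+6\,\E\sum_tS_t .
\]
Finally, the conditional expectation of $\ell_t(A_t)$ is at most $\inner{\ell_t}{p_t}+2\lambda$.
\end{proof}

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

\begin{proof}
Suppose first that $|x|h<176b$. If $b=1$, the claimed bound is $O(\sqrt T)$. If $b=1/\eps$, it is $O(\min\{\eps T,\sqrt{T/\eps}\})=O(T^{2/3})$. Both cases follow from Proposition~\ref{prop:two}. So assume $|x|h\ge176b$, and put
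\[
\delta=\min\Big\{\frac14,\ \frac1{160}\sqrt{\frac{|x|h}T}\Big\},\qquad r=\Big\lfloor\frac h{16\delta^2}\Big\rfloor,\qquad M=16e^{h/4}.
\]

\emph{The instances.} Arms outside $S$ always have loss $1$. Under $\PP_0$, the arms in $S$ have independent Bernoulli losses of mean $1/2$. Under $\PP_v$, for $v\in S$, the mean of $v$ is changed to $1/2-\delta$. We may generate the feedback from one infinite i.i.d.\ sequence per arm, whose $j$-th entry is the $j$-th observation of that arm.

For $w\in S$, let $\Lambda_w$ be the likelihood ratio of $\PP_w$ to $\PP_0$ on the first $r$ entries of $w$. Then
\[
\E_0\Lambda_w=1,\qquad\E_w\Lambda_w=(1+4\delta^2)^r\le e^{h/4}.
\]
Put $\xi(w)=x(w)\Lambda_w\one[\Lambda_w\le M]$ on $S$, and $\xi=0$ elsewhere. Since $1/d\le e^{1-h}$,
\begin{equation}\label{eq:xi}
\xi(w)\le16e^{1-3h/4}\,b\le\min\{21b,\ 22b/h\}.
\end{equation}
If $h>1$, then $1/d=e^{1-h}/\log(eD)$, and so $\xi(w)\le21b/\log(eD)$.

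\smallskip
\emph{Good arms.} Let $\kappa_a=1$ for $a\in S$ and $\kappa_a=1/\eps$ otherwise, so that $x(\Gamma(a))\le\kappa_a$. Call $v\in S$ \emph{good} if $\Lambda_v\le M$ and $\xi(\Gamma(a))\le100\kappa_a$ for all $a\in\Gamma(v)$. We claim that
\begin{equation}\label{eq:good}
\PP_v[v\text{ is not good}]\le1/8 .
\end{equation}
Markov's inequality gives $\PP_v[\Lambda_v>M]\le1/16$. If $h=1$, then $M\le21$ and the second condition always holds.

Let $h>1$ and $a\in\Gamma(v)$. Then $\kappa_a\ge b$, so each $\xi(w)$ lies in $[0,B]$ with $B=21\kappa_a/\log(eD)$. Under $\PP_v$, the variables $\xi(w)$ with $w\in\Gamma(a)\setminus\{v\}$ are independent, and their means sum to at most $\kappa_a$. By the Chernoff bound, their sum exceeds $79\kappa_a$ with probability at most
\[
\exp\big((e-1-79)\kappa_a/B\big)\le(eD)^{-3}.
\]
As $\xi(v)\le21\kappa_a$ and $e^{-3}\le1/16$, a union bound over $a$ proves~\eqref{eq:good}.

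If $b=1$ and $\eps\le1/N$, then $\xi(\Gamma(a))\le21N\le21\kappa_a$ for every $a\notin S$. In that case the union bound is needed only over $\Gamma(v)\cap S$.

\smallskip
\emph{Counting observations.} Fix an algorithm. Consider its run, stopped just before the number of pulls outside $S$ exceeds $\eps T$. In the stopped run, $\sum_t\kappa_{A_t}\le2T$. Let $o_v$ be the number of observations of $v$ in this run. Every arm $a$ with a good neighbor has $\xi(\Gamma(a))\le100\kappa_a$, so
\[
\sum_{v\text{ good}}\xi(v)\,o_v\le200T .
\]
Let $X_v$ be the event that $v$ is good and $o_v>r$. Let $Y_v$ be the event that $v$ is good, $o_v\le r$, and $v$ is pulled more than $T/2$ times in the stopped run.

Both events are determined by the randomness of the algorithm, the sequences of the other arms, and the first $r$ entries of $v$. Hence $x(v)\PP_v[X_v]=\E_0[\xi(v)\one_{X_v}]$, and likewise for $Y_v$. It follows that
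\[
\sum_vx(v)\PP_v[X_v]\le\frac{200T}{r+1}\le\frac{3200\,T\delta^2}h\le\frac{|x|}8 .
\]
At most one event $Y_v$ occurs, so~\eqref{eq:xi} gives
\[
\sum_vx(v)\PP_v[Y_v]\le\frac{22b}h\le\frac{|x|}8 .
\]

By these bounds and~\eqref{eq:good}, there is an arm $v$ such that, with $\PP_v$-probability at least $5/8$, $v$ is good and neither $X_v$ nor $Y_v$ occurs. On this event, either the full run has more than $\eps T$ pulls outside $S$, or it pulls $v$ at most $T/2$ times. Under $\PP_v$, the mean loss of every other arm exceeds that of $v$ by at least $\delta$, and by at least $1/2$ outside $S$. So the expected regret against $v$ is at least $\frac5{16}\min\{\eps,\delta\}T$. Some fixed loss sequence gives at least this regret, which proves the lemma.
\end{proof}

\end{document}
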